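# On the Hardness of Objective Reduction: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiobjective optimization problem may contain objectives that can be dropped with no effect on the dominance relation. Brockhoff and Zitzler proved that finding a smallest subset of the objectives that retains this relation, the minimum objective subset problem (`MOSS`), is $\mathcal{NP}$-hard. We give a simpler proof. Each set of a set cover instance is replaced by its counting function, whose value at $x$ is the number of its elements not exceeding $x$. The covers are then exactly the objective subsets that retain the dominance relation, so neither duplicated elements nor an auxiliary objective are needed. The construction also recovers hardness for pairwise incomparable solutions and, assuming $\mathcal{P} \neq \mathcal{NP}$, transfers the logarithmic inapproximability of set cover to `MOSS`.

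## 1 Motivation

Each additional objective makes it more laborious to compute trade-off solutions and to choose among them. It is therefore natural to keep only as many objectives as are needed to tell which solutions dominate which. Brockhoff and Zitzler [1] formalized this task as the problem `MOSS` and proved it $\mathcal{NP}$-hard [1, Theorem 3]; they developed the subject further in [2]. This paper asks how little is needed to prove their theorem.

Several neighboring problems have been studied. In order dimension [8] and in the design of linear scores [7], new criteria may be constructed, whereas `MOSS` must select from the given ones. Closer to our setting is the problem `DISTINCT VECTORS`, in which columns of a matrix are selected so that the rows remain distinct. Froese et al. [5] reduce hitting set to it, using one row per constraint, each with its own symbol, and one additional row. Keeping rows distinct, however, does not in general preserve dominance.

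The closest earlier work, and the only earlier hardness proof for `MOSS` that we know, is the reduction from set cover in [1]. It creates two twin solutions per element and arranges all solutions in a line. Each set yields an objective that follows this line but ties the twins of every element outside the set. A further objective reverses the line. The verification has three parts: the further objective belongs to every feasible subset; the other chosen objectives give a cover, which is checked by going through the different kinds of solution pairs; and this cover is minimum.

From [1] we take the choice of set cover, the use of one objective per set, and the idea that an uncovered element should show up as a tie. The simplification is to let the elements be the *steps* of a single chain, and to make this chain the order that has to be preserved.

**Example 1** *For the sets $C_1=\{1,2\}$, $C_2=\{2,3\}$, and $C_3=\{3,4\}$, let $f_i(x)$ count the elements of $C_i$ that are at most $x$.*

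| $x$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $f_1(x)$ | 0 | 1 | 2 | 2 | 2 |
| $f_2(x)$ | 0 | 0 | 1 | 2 | 2 |
| $f_3(x)$ | 0 | 0 | 0 | 1 | 2 |

*From left to right no objective decreases, and at each step some objective increases. This remains true without $f_2$, because $C_1$ and $C_3$ cover $\{1,2,3,4\}$. Without $f_3$, the element $4$ is uncovered and the solutions $3$ and $4$ are tied. Plain indicator functions would not work: the redundant set $C_2$ would then be needed to tell $1$ from $2$.*

In the following, we

- prove the $\mathcal{NP}$-hardness of `MOSS` by this construction, using nothing but the $\mathcal{NP}$-hardness of set cover,
- deduce hardness for pairwise incomparable solutions, which the construction in [1] also provides, and
- rederive the logarithmic approximation bounds of [1], with the lower bound conditional on $\mathcal{P}\neq\mathcal{NP}$.

## 2 Objective Subsets and Their Orders

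Let $X$ be a finite nonempty set of solutions, and let $f_1,\dots,f_k : X\to\mathbb{R}$ be objectives to be minimized. We write $x\preceq_i y$ for $f_i(x)\le f_i(y)$, and we identify a set of objectives with its set of indices.

**Definition 1** *For $I\subseteq\{1,\dots,k\}$, let $x\preceq_I y$ mean that $x\preceq_i y$ for all $i\in I$. The relation obtained from all objectives is* weak Pareto dominance *and is denoted by $\preceq$. We call $I$* preserving *if the relations $\preceq_I$ and $\preceq$ are equal.*

In particular, $\preceq_\emptyset$ is $X\times X$. In the terminology of [1], a preserving set is one that is nonconflicting with the full objective set. Two solutions $x,y$ are *incomparable* if neither $x\preceq y$ nor $y\preceq x$.

## 3 The Complexity of Finding a Minimum Objective Subset

We use the input model of [1], in which all relations are listed explicitly.

**Definition 2** (`MOSS`)

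Instance: *A finite set $X$ together with the relations $\preceq_1,\dots,\preceq_k$ and $\preceq$ induced on it by $k$ objectives.*

Task: *Find a preserving set with as few members as possible.*

**Definition 3** (`SET COVER`)

Instance: *Sets $C_1,\dots,C_k$ whose union is $S=\{1,\dots,m\}$, where $m\ge 1$.*

Task: *Find a* cover, *that is, a set $I\subseteq\{1,\dots,k\}$ with $\bigcup_{i\in I}C_i=S$, with as few members as possible.*

`SET COVER` is $\mathcal{NP}$-hard by Karp [6].

### 3.1 Proof of $\mathcal{NP}$-hardness

**Theorem 1.** `MOSS` *is $\mathcal{NP}$-hard, even if $\preceq$ is a linear order.*

**Proof:** Given a `SET COVER` instance, put

$$X:=\{0,1,\dots,m\},\qquad f_i(x):=|C_i\cap\{1,\dots,x\}|\quad(1\le i\le k).$$

The induced relations can be listed in polynomial time. Every $f_i$ is nondecreasing, so every relation $\preceq_I$ contains the usual order $\le$ on $X$. We claim that

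$$\preceq_I \text{ equals } \le \quad\iff\quad I \text{ is a cover.} \tag{1}$$

If $I$ is a cover and $x<y$, then $y\in C_i$ for some $i\in I$. Hence $f_i(x)<f_i(y)$, and so $y\not\preceq_I x$. If instead $I$ leaves some $y\in S$ uncovered, then $f_i(y)=f_i(y-1)$ for all $i\in I$, and so $y\preceq_I y-1$. This proves (1).

The full index set is a cover, so $\preceq$ equals $\le$. Thus (1) says that the preserving sets are exactly the covers, and the two instances have the same optimal solutions. □

### 3.2 Pairwise Incomparable Solutions

Theorem 1 contains the whole statement of [1, Theorem 3]. The instances built in [1] have the additional feature that distinct solutions are incomparable, as they are on a Pareto front. To obtain this feature too, we borrow the reversed objective from that proof.

**Corollary 1.** `MOSS` *is $\mathcal{NP}$-hard, even if any two distinct solutions are incomparable.*

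**Proof:** Add the objective $f_0(x):=-x$ to the instance above, and let $J\subseteq\{0,\dots,k\}$. For all $x<y$,

$$x\preceq_J y\iff 0\notin J,\qquad\qquad y\preceq_J x\iff y\preceq_{J\setminus\{0\}}x .$$

By (1), $\preceq_J$ is therefore the equality relation if and only if $0\in J$ and $J\setminus\{0\}$ is a cover. The full index set satisfies this condition. Hence distinct solutions are incomparable, and the preserving sets are exactly the covers with the index $0$ added. □

### 3.3 Approximation Bounds

Let $N:=|X|$. The upper bound below is the greedy algorithm of [1, Theorem 4] with the textbook set cover analysis; we include it for completeness. For the lower bound we use a theorem of Dinur and Steurer [3]: *unless $\mathcal{P}=\mathcal{NP}$, for no fixed $\delta\in(0,1)$ does a polynomial-time algorithm approximate* `SET COVER` *within the factor $(1-\delta)\ln m$ for all sufficiently large $m$.*

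**Theorem 2.**

*(a)* `MOSS` *can be approximated within the factor $1+2\ln N$ in time $O(kN^2)$.*

*(b) Unless $\mathcal{P}=\mathcal{NP}$, for no fixed $\varepsilon\in(0,1)$ does a polynomial-time algorithm approximate* `MOSS` *within the factor $(1-\varepsilon)\ln N$ for all sufficiently large $N$.*

**Proof:** (a) Let $D_i:=\{(x,y) : x\not\preceq_i y\}$ and $D:=\bigcup_{i=1}^k D_i$. Taking complements shows that $I$ is preserving if and only if $\bigcup_{i\in I}D_i=D$. Start with $E:=D$. While $E\ne\emptyset$, select an index $i$ that maximizes $|D_i\cap E|$ and remove the pairs of $D_i$ from $E$. Output the selected indices.

If $D=\emptyset$, the empty output is optimal. Otherwise, let $q\ge1$ be the optimum. Some $q$ of the sets $D_i$ cover $E$, so each round removes at least $|E|/q$ pairs. After $t$ rounds we thus have $|E|<N^2e^{-t/q}$. The algorithm therefore stops with a preserving set after at most $\lceil 2q\ln N\rceil\le q(1+2\ln N)$ rounds.

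For the running time, maintain the $k$ counters $|D_i\cap E|$. Initialization costs $O(kN^2)$. Each pair is removed once and causes at most $k$ counter updates. Finally, there are at most $\min\{k,N^2\}$ rounds, and each takes a further $O(k+N^2)$ steps to select $i$ and scan $D_i$. The total is $O(kN^2)$.

(b) The reduction of Theorem 1 leaves the feasible index sets unchanged and has $N=m+1$. An algorithm as in (b) would therefore approximate `SET COVER` within $(1-\varepsilon)\ln(m+1)$ for all large $m$. For large $m$ this is at most $(1-\varepsilon/2)\ln m$, so $\mathcal{P}=\mathcal{NP}$ by [3]. □

Consequently, if $\mathcal{P}\ne\mathcal{NP}$, the logarithmic order of the greedy ratio cannot be improved in polynomial time. The lower bound in [1] is conditional as well: it rests on Feige's theorem [4], which needs a stronger complexity assumption. The weaker assumption here is owed to [3] and not to our reduction.

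## 4 Discussion

The proof of Theorem 1 consists of one formula and one equivalence. It uses $m+1$ solutions and $k$ objectives, compared with $2m$ solutions and $k+1$ objectives in [1]. More importantly, the feasible sets of the two problems coincide. There is no auxiliary objective whose presence has to be forced, no distinction between twin pairs and other pairs, and no separate argument for minimality.

The proof also shows where the difficulty of `MOSS` can lie. In the instances of Theorem 1, no two objectives ever rank a pair of solutions in strictly opposite ways, and the solution $0$ minimizes all objectives at once. Choosing a smallest preserving set is thus $\mathcal{NP}$-hard even in the absence of any trade-off, when the objectives differ, as orders, only in their ties.

## References

1. Dimo Brockhoff and Eckart Zitzler. On objective conflicts and objective reduction in multiple criteria optimization. TIK-Report 243, ETH Zürich, February 2006.
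2. Dimo Brockhoff and Eckart Zitzler. Objective reduction in evolutionary multiobjective optimization: Theory and applications. *Evolutionary Computation*, 17(2):135–166, 2009.
3. Irit Dinur and David Steurer. Analytical approach to parallel repetition. In *STOC 2014 Proceedings*, pages 624–633. ACM, 2014.
4. Uriel Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.
5. Vincent Froese, René van Bevern, Rolf Niedermeier, and Manuel Sorge. Exploiting hidden structure in selecting dimensions that distinguish vectors. *Journal of Computer and System Sciences*, 82(3):521–535, 2016. arXiv:1512.01150.
6. Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
7. Mina Karzand. Dimension reduction for comparison and optimization. Preprint, arXiv:2612.42036.
8. Mihalis Yannakakis. The complexity of the partial order dimension problem. *SIAM Journal on Algebraic and Discrete Methods*, 3(3):351–358, 1982.
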